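# Universal Sample Coding in One Round

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder knows a distribution $P$ on $k$ symbols and shares random bits with a decoder, which must output $n$ independent samples from $P$. Kobus, Tung and Gündüz (2024) proved that $V_k(c)\log n+o(\log n)$ bits suffice, for an explicit coefficient $V_k(c)>\frac{k-1}{2}$. Their proof applies a one-shot channel simulation theorem and a sharp minimax estimation theorem over logarithmically many rounds. We give a short, self-contained proof that needs neither theorem. It uses one run of ordinary rejection sampling and one estimate, which follows from the concavity of the logarithm. It also gives the stronger bound $\frac{k-1}{2}\log(en)+\log(ek)$, which holds for all $n$ and $P$ and is minimax optimal up to an additive constant depending only on $k$.

## 1 Introduction

Suppose that a decoder needs $n$ independent samples from a distribution $P$ on $k$ symbols, and that only the encoder knows $P$. How many bits must be sent if the two share randomness? Kobus, Tung and Gündüz (2024) named this problem *universal sample coding*. Their main result, Theorem 5.1 of their paper, states that for every $c>0$ the samples can be generated exactly at cost

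$$L(n)\le V_k(c)\log n+o(\log n),\tag{1}$$

where

$$V_k(c)=\frac{c}{\ln(1+c)}\cdot\frac{k-1}{2}+\frac{\ln\left(\frac{k-1}{2\ln 2}+1\right)+5\ln 2}{\ln(1+c)}+1 .$$

Their decoder receives batches of growing size and estimates $P$ again after each batch.

The estimation can be avoided. A single distribution on strings of length $n$ dominates every $P^{\otimes n}$ up to a factor of order $n^{(k-1)/2}$. The encoder can therefore run rejection sampling on a shared list of strings from that distribution and send the position of the first accepted string.

This paper makes the following contributions:

- We prove (1) without quoting any channel simulation, estimation or redundancy theorem, and without Stirling's formula. The whole proof is in Sections 5.1 and 5.2.
- The same proof lowers the coefficient from $V_k(c)$ to $\frac{k-1}{2}$ and replaces $o(\log n)$ by an explicit constant.
- We include a direct proof of the known lower bound, so that both halves of the minimax cost $\frac{k-1}{2}\log n+O(1)$ are proved here.

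## 2 Notation

We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $\mathbf H$ for entropy in bits. The alphabet is $\mathcal X=\{1,\dots,k\}$, and $\mathcal P_k$ is the set of distributions on it. We assume $k\ge2$, since nothing needs to be sent when $k=1$. For a string $x$, the number of occurrences of symbol $j$ is $t_j$, and $xj$ is the string obtained by appending $j$. We set $0^0=1$. Asymptotic notation refers to $n\to\infty$ with $k$ fixed.

## 3 Background

The only proof of (1) that we know in the literature is the original one. It rests on two substantial theorems. The first says that a sample from $P$ can be communicated, given a reference distribution $Q$, with $D+\log(D+1)+O(1)$ bits, where $D=\mathbf D_{\mathrm{KL}}(P\|Q)$ (Li and El Gamal, 2018). The second is the sharp minimax rate for estimating $P$ in KL-divergence (Braess and Sauer, 2004).

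One can also deduce (1) by combining the one-shot capacity bound for channel simulation (Harsha et al., 2010; Li and El Gamal, 2018) with the minimax redundancy of memoryless sources (Davisson et al., 1981). This again leaves the work to two quoted theorems. Table 1 compares these routes with ours.

An elementary alternative is to send the symbol counts and let the decoder shuffle (see Choi and Li, 2021). Its bound of $(k-1)\log(n+1)$ bits does not imply (1), because $V_k(1)<k-1$ for large $k$.

**Table 1: Three routes to (1).**

| | Kobus et al. | capacity route | this paper |
|---|---|---|---|
| sampling step | one-shot KL theorem | one-shot capacity theorem | rejection sampling |
| source of $\frac{k-1}{2}$ | Braess–Sauer theorem | minimax redundancy theorem | concavity of $\ln$ |
| rounds | $\Theta(\log n)$ | 1 | 1 |
| coefficient of $\log n$ | $V_k(c)$ | $\frac{k-1}{2}$ | $\frac{k-1}{2}$ |
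| remainder | $o(\log n)$ | $O(\log\log n)$ | $O(1)$ |

Both of our ingredients are classical. Rejection sampling is due to von Neumann (1951). Its use as a code, with the entropy bound for the geometric index, is described by Theis and Yosri (2022) and refined by Hill et al. (2026). The sum over outputs of the largest transition probability appears as a simulation cost in Cubitt et al. (2011). Cao et al. (2024) and Oufkir et al. (2024) use rejection sampling to relate such costs to codes with shared randomness.

Our reference distribution is the normalized maximum likelihood distribution of Shtarkov (1987). The asymptotics of its normalizing constant are well known (see Xie and Barron, 2000). The factor $t_j+\frac12$ in our estimate is the add-$\frac12$ rule of Krichevsky and Trofimov (1981), and similar symbol-by-symbol comparisons occur in Willems et al. (1995) and Takimoto and Warmuth (2000). The closest application is that of Asoodeh (2026), who uses the same domination of $P^{\otimes n}$, with its known growth rate, for approximate sampling under local privacy. What we add is the application to universal sample coding, with an estimate short enough to make the entire proof elementary.

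## 4 Communication of samples

### 4.1 Source coding

Suppose that a distribution $Q$ on $\mathcal X^n$ and a number $S$ satisfy

$$P^{\otimes n}(x)\le S\,Q(x)\qquad\text{for all }P\in\mathcal P_k,\ x\in\mathcal X^n.$$

In source coding, this says that the ideal codeword length under $Q$ exceeds that under the true source by at most $\log S$ on every string. It is also exactly the hypothesis of rejection sampling. One inequality thus controls both the redundancy of a source code and the cost of sending samples.

### 4.2 Sample communication

The common randomness $Z$ is a sequence of independent fair bits, taking values in $\mathcal Z=\{0,1\}^\infty$. A *universal sample code* is a pair of measurable maps

$$f:\mathcal P_k\times\mathcal Z\to\mathbb N,\qquad g:\mathbb N\times\mathcal Z\to\mathcal X^n$$

such that $g(f(P,Z),Z)\sim P^{\otimes n}$ for every $P\in\mathcal P_k$. The message is $N=f(P,Z)$.

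Kobus et al. write the cost $L(n)$ as the conditional entropy $\mathbf H(N\mid Z)$ and interpret it as the expected number of transmitted bits. This entropy is informative only if $P$ is random or the encoder has private randomness. To cover all these readings, we bound the unconditional entropy of $N$ and show that its law does not depend on $P$. The bound then also holds for any random $P$ independent of $Z$, and a single prefix code serves every $P$.

## 5 Universal sample coding

**Theorem 5.1 (Universal sample coding).** *For all $k\ge2$ and $n\ge1$, there is a universal sample code whose message $N=f(P,Z)$ has the same law for every $P\in\mathcal P_k$ and satisfies*

$$\mathbf H(N\mid Z)\le\mathbf H(N)\le\frac{k-1}{2}\log(en)+\log(ek).\tag{2}$$

*One prefix code, depending on neither $P$ nor $Z$, transmits $N$ with expected length at most $\mathbf H(N)+1$.*

For every $c>0$ we have $c\ge\ln(1+c)$, and the last two terms of $V_k(c)$ are positive. Hence $V_k(c)>\frac{k-1}{2}$, and Theorem 5.1 implies (1) for all $c$ at once, uniformly in $P$.

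### 5.1 Probability domination

Let $a_t=(t/e)^t$ for integers $t\ge0$. For $n\ge1$ and a string $x\in\mathcal X^n$ with counts $t_1,\dots,t_k$, define

$$m(x)=\frac{a_{t_1}\cdots a_{t_k}}{a_n},\qquad S_n=\sum_{x\in\mathcal X^n}m(x).$$

The $k$ constant strings have $m(x)=1$, so $S_1=k$ and $S_n\ge k$.

**Lemma 5.2.** *For all $P\in\mathcal P_k$ and $x\in\mathcal X^n$, we have $P^{\otimes n}(x)\le m(x)$. Moreover,*

$$S_n\le k\exp\left(\sum_{i=1}^{n-1}\frac{k-1}{2i}\right)\le k\,(en)^{(k-1)/2}.\tag{3}$$

*Proof.* On $[0,\infty)$, the function $\lambda\mapsto\lambda^te^{-\lambda}$ is largest at $\lambda=t$, where it equals $a_t$. Therefore

$$a_nP^{\otimes n}(x)=\prod_{j=1}^k\big(nP(j)\big)^{t_j}e^{-nP(j)}\le\prod_{j=1}^k a_{t_j},$$

which is the first claim.

Next, $\ln(a_{t+1}/a_t)=\int_t^{t+1}\ln u\,du$. The average of a concave function over an interval lies between the average of its endpoint values and its midpoint value. Thus

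$$\sqrt{t(t+1)}\le\frac{a_{t+1}}{a_t}\le t+\frac12\qquad(t\ge0),$$

which for $t=0$ reads $0\le 1/e\le1/2$. Apply the upper bound to each $t_j$ and the lower bound to $n$. Since $\sum_j t_j=n$,

$$\sum_{j=1}^k\frac{m(xj)}{m(x)}\le\frac{n+k/2}{\sqrt{n(n+1)}}=\sqrt{\left(1+\frac{k}{2n}\right)\left(1+\frac{k-2}{2(n+1)}\right)}\le e^{(k-1)/(2n)},$$

where the last step uses $1+u\le e^u$ and $k\ge2$. Multiplying by $m(x)$ and summing over $x$ gives $S_{n+1}\le e^{(k-1)/(2n)}S_n$. Now (3) follows from $S_1=k$ and $\sum_{i=1}^{n-1}1/i\le1+\ln n$. $\square$

### 5.2 Universal sample coding algorithm

> **Algorithm 1: One-round universal sample coding**
>
> 1. From $Z$, generate mutually independent strings $Y_1,Y_2,\ldots\in\mathcal X^n$ with law $m/S_n$ and numbers $U_1,U_2,\ldots$ uniform on $[0,1]$.
> 2. The encoder accepts index $i$ if $U_i\le P^{\otimes n}(Y_i)/m(Y_i)$. It sends the first accepted index $N=f(P,Z)$, or $1$ if there is none.
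> 3. The decoder outputs $g(N,Z)=Y_N$.

*Proof of Theorem 5.1.* Write $S=S_n$. By Lemma 5.2, the acceptance threshold is at most $1$, so

$$\Pr[Y_i=x,\ i\text{ is accepted}]=\frac{m(x)}{S}\cdot\frac{P^{\otimes n}(x)}{m(x)}=\frac{P^{\otimes n}(x)}{S}.$$

Indices are therefore accepted independently, each with probability $1/S$. Some index is accepted almost surely, and

$$\Pr[N=i,\ Y_N=x]=\left(1-\frac1S\right)^{i-1}\frac1S\,P^{\otimes n}(x).$$

Hence $Y_N\sim P^{\otimes n}$, and $N$ is geometric with mean $S$ for every $P$. Its entropy is

$$\mathbf H(N)=\log S+(S-1)\log\left(1+\frac1{S-1}\right)\le\log(eS).$$

Together with (3), this proves (2). Finally, the lengths $\lceil-\log\Pr[N=i]\rceil$ satisfy Kraft's inequality and give the required prefix code. $\square$

The first inequality in (3) gives the slightly sharper bound

$$\mathbf H(N)\le\log k+\sum_{i=1}^{n-1}\frac{k-1}{2i\ln2}+\log e.$$

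The sum is the main term in Equation (13) of Kobus et al. (2024). There it is the cost of a hypothetical scheme that sends samples one at a time with no simulation overhead.

### 5.3 Lower bound

The next result is Theorem 5.3 of Kobus et al. (2024) with an explicit constant. It is not needed for Theorem 5.1. The proof is the rate-distortion argument of Davisson et al. (1981), written directly in terms of Kraft's inequality.

**Theorem 5.3 (Lower bound).** *Consider any universal sample code. Suppose that, given $Z=z$, message $i$ has length $\ell_z(i)$, where $\sum_i2^{-\ell_z(i)}\le1$. If $P$ is uniform on $\mathcal P_k$ and independent of $Z$, then*

$$\mathbf E[\ell_Z(N)]\ge\frac{k-1}{2}\log\frac n\pi-\log\big(e\,(k-1)!\big).\tag{4}$$

*In particular, (4) holds for some fixed $P$.*

*Proof.* We may assume that the expectation is finite. Put $d=k-1$ and $p=(P(1),\dots,P(d))$, so that $p$ has density at most $d!$ on $\mathbb R^d$. Let $v(i,z)\in\mathbb R^d$ list the relative frequencies of the symbols $1,\dots,d$ in $g(i,z)$. Given $P$, the output counts are binomial, so

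$$\mathbf E\big[n\|p-v(N,Z)\|^2\big]=\mathbf E\sum_{j=1}^dP(j)\big(1-P(j)\big)\le1.$$

Condition on $Z=z$ and bound the term for the message actually sent by the sum over all messages:

$$\mathbf E\left[2^{-\ell_z(N)}e^{-n\|p-v(N,z)\|^2}\,\middle|\,Z=z\right]\le\sum_i2^{-\ell_z(i)}\,d!\int_{\mathbb R^d}e^{-n\|u-v(i,z)\|^2}du\le d!\left(\frac\pi n\right)^{d/2}.$$

Averaging over $Z$, taking logarithms and applying Jensen's inequality gives

$$-\mathbf E[\ell_Z(N)]-\log e\le\log d!+\frac d2\log\frac\pi n,$$

which is (4). $\square$

Taking $\ell_z(i)=-\log\Pr[N=i\mid Z=z]$ gives the same lower bound for $\mathbf H(N\mid Z)$ when $P$ is uniform on $\mathcal P_k$.

## 6 Limitations and further work

Like the theorem it reproves, Theorem 5.1 concerns communication only. Algorithm 1 needs $n$ in advance, and its encoder examines $S_n$ candidate strings on average, which is impractical for large alphabets and long strings. The algorithm of Kobus et al. delivers samples progressively and may remain preferable in applications.

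The bounds (2) and (4) differ by $\frac{k-1}{2}\log(e\pi)+\log(e^2\,k!)$ bits. This gap does not depend on $n$, but finer estimates are needed when $k$ grows with $n$.

## 7 Conclusion

The universal sample coding theorem follows from rejection sampling and the recursion $S_{n+1}\le e^{(k-1)/(2n)}S_n$. This proof also removes the multiplicative gap in the original result: for a fixed alphabet, the minimax cost of $n$ exact samples is $\frac{k-1}{2}\log n+O(1)$ bits.
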